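# The Nucleolus of Shortest Path Games from a Balanced Potential

Claude

*Autonomous unpublished manuscript*

**Abstract** In a shortest path game each player owns one arc of a directed graph with non-negative costs, and a coalition can collect a reward by paying for an $st$-path made of its own arcs. A theorem of Baïou and Barahona states that the nucleolus, taken over all efficient allocations, can be computed combinatorially in $O(n^2m^4\log n)$ time for a graph with $n$ nodes and $m$ arcs. We give a short proof, with the better bound $O(nm^2+n^4)$. The algorithm chooses a family of arc-disjoint paths and balances one auxiliary graph, whether or not the core is empty. Its output is compared directly with every other allocation, so no linear programming is needed.

**Keywords** Cooperative games · Shortest path games · Nucleolus · Balanced potentials

## 1 Introduction

Shortest path games, due to Fragnelli, García-Jurado and Méndez-Naya [5], model how the owners of the arcs of a network can share the profit from connecting two nodes $s$ and $t$. The nucleolus is the division of this profit that treats the worst-off coalition as well as possible, then the second worst-off, and so on. Baïou and Barahona [3] gave the bound $O(n^2m^4\log n)$ for computing it. Their argument follows the usual sequence of linear programs and treats empty and non-empty cores separately. For an empty core it needs a Newton search for the first optimal value, and then two further phases.

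We prove their theorem by describing the nucleolus outright. A ratio formula selects a family of arc-disjoint paths, and this family defines an auxiliary graph. In that graph we choose node potentials so that each arc has the largest slack on some cycle. The slacks are then the payoffs. To verify this, we show that every excess is a sum of slacks, and that every slack that can vary is an excess, up to constants of the right sign. The same argument repairs a step in the empty-core procedure of [3], see Remark 7.

Several ingredients come from earlier work. Potentials and jumps were used for flow games by Potters, Reijnierse and Biswas [11]; see also Kern and Paulusma [7]. They were adapted to shortest path games in [3], and our auxiliary graph is essentially the one built there. Balanced potentials, and the contraction algorithm that finds them, are due to Schneider and Schneider [13, 14]; we include a proof. Our final comparison is in the spirit of Kohlberg's criterion [8], although that criterion is not used. The least core of shortest path games was computed in [2], and the nucleolus for zero costs was reduced to that of a flow game in [4]. Coalitions made of a flow and one extra arc appear in the ellipsoid-based algorithm of [10] for flow games with public arcs. A two-way comparison between excesses and a small family of linear forms appears in [9], for a different game.

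Section 2 collects the tools. Section 3 expresses the least core in terms of potentials, and Section 4 identifies the nucleolus. Section 5 states the algorithm and bounds its running time.

## 2 Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, and let $s\ne t$ be two of its nodes. Parallel arcs are allowed. Isolated nodes play no role, so we assume $n\le 2m$. Paths and cycles are directed and simple, and are identified with their arc sets. We write $P[u,w]$ for the sub-path of $P$ from $u$ to $w$, and $x(S)$ for $\sum_{a\in S}x(a)$.

Given costs $c:A\to\mathbb R_+$ and a reward $r$, the value of a coalition $S\subseteq A$ is
$$\mathbf v(S)=\max\big(\{0\}\cup\{\,r-c(P) : P\subseteq S \text{ is an } st\text{-path}\,\}\big).$$

### 2.1 Shortest Paths and Network Flows

We use the following textbook facts [1]. If there is no negative cycle, the distances from one node can be found in $O(nm)$ time, and all distances in $O(m+n^3)$ time. With unit capacities and non-negative costs, the successive shortest path method finds, for $j=1,2,\dots$, a cheapest family of $j$ arc-disjoint $st$-paths. It needs one shortest path computation for each $j$. Finally, the residual graph of a cheapest integral circulation has no negative cycle.

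### 2.2 Minimum Mean Cycles

Consider a strongly connected graph with $n'$ nodes, $m'$ arcs and real arc lengths $\ell$. Karp's algorithm [6] finds a cycle of minimum mean length in $O(n'm')$ time.

A *potential* is a real function $p$ on the nodes. The *slack* of an arc $h=(u,w)$ is
$$\sigma_p(h)=\ell(h)+p(u)-p(w).$$
The total slack of a cycle equals its length, whatever $p$ is. We call $p$ *balanced* if every arc $h$ lies on a cycle whose arcs all have slack at most $\sigma_p(h)$.

**Lemma 1** ([13, 14]) *A strongly connected graph has a balanced potential, and one can be found in $O(n'^2m')$ time.*

*Proof* A loop is a cycle by itself, so we may discard loops. If $n'=1$ nothing remains to be done. Otherwise, find a cycle $C$ of minimum mean length $\mu$. The lengths $\ell-\mu$ give no negative cycle, so the distances from a fixed node under these lengths form a potential $p_1$ with $\sigma_{p_1}\ge\mu$. Equality must hold on $C$. Contract $C$, take $\sigma_{p_1}$ as the new lengths, and recursively find a balanced potential $p_2$. Regard $p_2$ as a potential of the original graph that is constant on $C$.

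We claim that $p_1+p_2$ is balanced. The arcs of $C$ keep the slack $\mu$, so $C$ is the required cycle for them. Any other arc $h$ has the largest slack on some cycle $D$ of the contracted graph, possibly a loop. This slack is at least the mean length of $D$, hence at least $\mu$. Closing $D$ with a sub-path of $C$, if necessary, gives the required cycle for $h$.

There are fewer than $n'$ contractions, and each takes $O(n'm')$ time. □

## 3 The least core

An *allocation* is a vector $x\in\mathbb R^A$ with $x(A)=\mathbf v(A)$. The *excess* of a coalition $S$ is $e(x,S)=x(S)-\mathbf v(S)$. We include the coalitions $\emptyset$ and $A$, whose excess is always zero. The allocations whose smallest excess is as large as possible form the *least core*.

Let $\lambda$ be the cost of a shortest $st$-path. In this section and the next we assume $\lambda<r$, so that $\mathbf v(A)=r-\lambda$. The remaining case is trivial and is left to Section 5.

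### 3.1 A family of disjoint paths

Let $f(j)$ be the minimum total cost of $j$ arc-disjoint $st$-paths, for those $j$ for which such paths exist. Define
$$\rho=\min_{j\ge1}\frac{\mathbf v(A)+f(j)}{j},\qquad \epsilon=\rho-r. \tag{1}$$
This formula takes the place of the Newton search of [3]. Let $k$ attain the minimum, let $P^1,\dots,P^k$ be arc-disjoint $st$-paths of total cost $f(k)$, and let $F$ be their union. The ratio for $j=1$ equals $r$. Therefore
$$\sum_{i=1}^k\big(\rho-c(P^i)\big)=\mathbf v(A),\qquad \epsilon\le0,\qquad \epsilon=0\ \text{ if } k=1. \tag{2}$$

Let $H$ be the graph on the nodes covered by $F$ with the following arcs.

- For each arc $a=(w,u)\in F$, a *reverse arc* $(u,w)$ of length $-c(a)$.
- For each pair of distinct nodes $u,w$ of $H$ such that $A\setminus F$ contains a path from $u$ to $w$, a *jump* $(u,w)$. Its length is the minimum cost of such a path.
- Two *terminal arcs*: $(s,t)$ of length $\rho$, and $(t,s)$ of length $-\rho$.

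From now on lengths, potentials and slacks refer to $H$.

**Lemma 2** *The graph $H$ is strongly connected and has no negative cycle.*

*Proof* The reverse arcs of $P^i$ form a cycle with the terminal arc $(s,t)$. These $k$ cycles share the node $s$ and cover all nodes of $H$.

Give every arc of $G$ capacity one, and add an arc from $t$ to $s$ with cost $-\rho$ and infinite capacity. An integral circulation with $j\ge0$ units on the new arc contains $j$ arc-disjoint $st$-paths. With $f(0)=0$, its cost is thus at least $f(j)-j\rho$, which is at least $-\mathbf v(A)$ by (1). The circulation given by $P^1,\dots,P^k$ attains this bound, so its residual graph has no negative cycle. That graph consists of $A\setminus F$, the reverse arcs and the terminal arcs. Every cycle of $H$ expands into a closed walk of the same length in it. □

### 3.2 A change of variables

Call a potential $p$ *normal* if $p(t)-p(s)=\rho$, that is, if both terminal arcs have slack zero. Define $x_p\in\mathbb R^A$ by
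$$x_p(a)=\begin{cases}p(u)-p(w)-c(a)&\text{if } a=(w,u)\in F,\\ 0&\text{if } a\notin F.\end{cases}$$
Thus an arc of $F$ is paid the slack of its reverse arc. Summing along a sub-path $T=P^i[w,u]$ gives
$$x_p(T)+c(T)=p(u)-p(w). \tag{3}$$
If $p$ is normal, then $x_p(P^i)=\rho-c(P^i)$, so $x_p$ is an allocation by (2).

**Lemma 3** *If all excesses of an allocation $x$ are at least $\epsilon$, then $x=x_p$ for some normal potential $p$.*

*Proof* Let $N=\{a: x(a)<0\}$. The coalition $P^i\cup N$ has value at least $r-c(P^i)$ and excess at least $\rho-r$. Hence
$$\rho-c(P^i)\le x(P^i\setminus N)+x(N),\qquad i=1,\dots,k. \tag{4}$$
By (2) these inequalities add up to $x(A)\le x(F\setminus N)+k\,x(N)$. Therefore
$$0\le x\big(A\setminus(F\cup N)\big)\le(k-1)\,x(N).$$
If $k\ge2$, this forces $N=\emptyset$. If $k=1$, then $\epsilon=0$, so $x(a)\ge\mathbf v(\{a\})\ge0$ for all $a$ and again $N=\emptyset$. It follows that $x$ vanishes outside $F$ and that every inequality (4) is tight.

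Now give the arcs of $G$ the non-negative weights $x+c$. Every $st$-path $P$ has weight at least $r+e(x,P)\ge\rho$, and each $P^i$ has weight exactly $\rho$. So each $P^i$ is a shortest path for these weights. Let $p(u)$ be the distance from $s$ to $u$. Then $p$ is normal and $x=x_p$. □

## 4 The Nucleolus

For allocations $x$ and $y$, write $x\succ y$ if the non-decreasing list of the excesses of $x$ is lexicographically greater than that of $y$. The *nucleolus* is the allocation $x$ such that $x\succ y$ for every other allocation $y$. This is the definition used in [3], also known as the prenucleolus.

We will use one observation. Suppose that, for some number $\tau$,

- **(a)** $e(y,S)=e(x,S)$ for every coalition $S$ with $e(x,S)<\tau$, and
- **(b)** $e(y,S)<e(x,S)\le\tau$ for some coalition $S$.

Then $x\succ y$. Indeed, by (a) the coalition in (b) has $e(x,S)=\tau$. So the list of $y$ contains all the entries below $\tau$ in the list of $x$, with their multiplicities, and at least one more entry below $\tau$.

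### 4.1 Excesses and slacks

In the next two lemmas, the objects whose existence is asserted do not depend on $p$.

**Lemma 4** *For every coalition $S$ there are a set $K$ of arcs of $H$ and a number $\gamma\ge0$ such that, for every normal $p$,*
$$e(x_p,S)=\epsilon+\sigma_p(K)+\gamma .$$

*Proof* If $\mathbf v(S)=0$, let $K$ consist of the reverse arcs of $S\cap F$, and let $\gamma=-\epsilon$.

Otherwise $\mathbf v(S)=r-c(P)$ for some $st$-path $P\subseteq S$. Let $J$ range over the maximal sub-paths of $P$ that have at least one arc and no arc in $F$. The ends of $J$ are distinct nodes of $H$, so they are joined by a jump $h_J$ with $\ell(h_J)\le c(J)$. Summing the differences of $p$ along $P$ gives
$$x_p(P)+c(P)=\rho+\sum_J\big(\sigma_p(h_J)+c(J)-\ell(h_J)\big).$$
Also $e(x_p,S)=x_p(S\setminus P)+x_p(P)+c(P)-r$. So we can let $K$ consist of the jumps $h_J$ and the reverse arcs of $(S\setminus P)\cap F$, and let $\gamma=\sum_J\big(c(J)-\ell(h_J)\big)$. □

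**Lemma 5** *For every non-terminal arc $h$ of $H$ there are a coalition $S$ and a number $\delta\ge0$ such that, for every normal $p$,*
$$e(x_p,S)=\epsilon+\sigma_p(h)-\delta .$$

*Proof* Let $h=(u,w)$. Suppose first that some $P^i$ visits $w$ before $u$. This holds for every reverse arc, and in that case we take the path that contains the original arc. Let $T=P^i[w,u]$ and $\beta=\ell(h)+c(T)$. Then $\beta=0$ for a reverse arc, and $\beta\ge0$ for a jump. By (3), $x_p(T)=\sigma_p(h)-\beta$.

- If $k=1$, then $\epsilon=0$. Take $S=T$ and $\delta=\beta+\mathbf v(S)$.
- If $k\ge2$, choose $j\ne i$. Since $x_p(P^j)=\rho-c(P^j)$, we can take $S=T\cup P^j$ and $\delta=\beta+\mathbf v(S)-\big(r-c(P^j)\big)$.

In both cases $\delta\ge0$.

Suppose now that no $P^i$ visits $w$ before $u$. Then $h$ is a jump, given by a path $J\subseteq A\setminus F$ of cost $\ell(h)$. Choose $P^i$ through $u$ and $P^j$ through $w$. The paths $P^i[s,u]$, $J$ and $P^j[w,t]$ are pairwise arc-disjoint, even when $i=j$. By (3), their union $S$ satisfies
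$$x_p(S)+c(S)=p(u)-p(s)+\ell(h)+p(t)-p(w)=\rho+\sigma_p(h).$$
Take $\delta=\mathbf v(S)-\big(r-c(S)\big)$. This is non-negative because $S$ contains an $st$-path. □

### 4.2 Identifying the nucleolus

**Theorem 6** *Assume $\lambda<r$. If $q$ is a balanced potential of $H$, then $x_q$ is non-negative and is the nucleolus.*

*Proof* Every arc has the largest slack on some cycle, and that cycle has non-negative total slack by Lemma 2. Hence $\sigma_q\ge0$, and so $x_q\ge0$. The slacks of the two terminal arcs add up to zero, so $q$ is normal and $x_q$ is an allocation. By Lemma 4, all its excesses are at least $\epsilon$.

Let $y\ne x_q$ be an allocation. If $y$ has an excess below $\epsilon$, then $x_q\succ y$. Otherwise $y=x_p$ for a normal potential $p$, by Lemma 3. Call an arc of $H$ *changed* if its slacks under $p$ and $q$ differ. Since $y\neq x_q$, some reverse arc is changed. Let $g$ be a changed arc for which $\mu=\sigma_q(g)$ is smallest. We check (a) and (b) for $x=x_q$ and $\tau=\epsilon+\mu$.

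(a) Let $e(x_q,S)<\epsilon+\mu$, and let $K$ be the set given by Lemma 4. Since $\sigma_q\ge0$ and $\gamma\ge0$, every arc of $K$ has slack less than $\mu$ under $q$. So no arc of $K$ is changed, and $e(y,S)=e(x_q,S)$.

(b) Since $q$ is balanced, $g$ lies on a cycle on which $\sigma_q\le\mu$. This cycle has the same total slack under $p$ and $q$, and it contains a changed arc. So it contains an arc $h$ with $\sigma_p(h)<\sigma_q(h)\le\mu$. The arc $h$ is not terminal, because $p$ and $q$ are both normal. The coalition $S$ given by Lemma 5 satisfies $e(y,S)<e(x_q,S)\le\epsilon+\mu$.

Therefore $x_q\succ y$. □

Schmeidler's original definition [12] admits only allocations with $x(a)\ge\mathbf v(\{a\})$ for all $a$. Since $x_q\ge0$, it gives the same vector whenever $G$ has no arc from $s$ to $t$ of cost less than $r$.

**Remark 7** Take the arcs $su,ut,sw,wt,uw$, with zero costs and $r=1$. Here $k=2$, $\rho=\frac12$, and the only jump is $(u,w)$. The potential with values $0,\frac13,\frac16,\frac12$ at $s,u,w,t$ is balanced. So the nucleolus is $(\frac13,\frac16,\frac16,\frac13,0)$, in the above order of the arcs.

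The procedure in Subsection 6.3.1 of the manuscript version of [3] first raises only the slacks of jumps. Read literally, it returns $(\frac12,0,0,\frac12,0)$ on this example. Both vectors have smallest excess $-\frac12$, but it is attained by four coalitions for the first and by eight for the second. That phase omits the coalitions $T\cup P^j$ of Lemma 5, which put reverse arcs and jumps on the same footing. Taking them into account is what allows a single phase.

## 5 Complexity

The algorithm is as follows.

**Step 0.** If there is no $st$-path of cost less than $r$, return $x=0$.

**Step 1.** Compute all values $f(j)$, and from (1) obtain $\rho$ and the paths $P^1,\dots,P^k$.

**Step 2.** Build the graph $H$.

**Step 3.** Find a balanced potential $q$ of $H$, and return $x_q$.

If the algorithm stops at Step 0, then $\mathbf v$ is identically zero. All excesses of $x=0$ are zero, while any other allocation has a negative coordinate and hence a negative excess. So $x=0$ is the nucleolus. Otherwise Step 3 can be carried out by Lemmas 1 and 2, and its output is the nucleolus by Theorem 6.

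Steps 0 and 1 need $O(m)$ shortest path computations, and take $O(nm^2)$ time. Step 2 needs the distances in $(V,A\setminus F)$, and takes $O(m+n^3)$ time. The graph $H$ has at most $n$ nodes and $O(m+n^2)$ arcs, so Step 3 takes $O(n^2m+n^4)$ time by Lemma 1. As in [3], we count arithmetic operations. For rational data all numbers have polynomial size, since each contraction multiplies the common denominator and the largest absolute value of the lengths by $O(n)$. Using $n\le2m$, we obtain the result.

**Theorem 8** *The nucleolus of a shortest path game on a directed graph with $n$ nodes, $m$ arcs and non-negative costs can be computed by a combinatorial algorithm in $O(nm^2+n^4)$ time, whether or not the core is empty. This is $O(n^2m^2)$, and in particular $O(n^2m^4\log n)$.*
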